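# Partitions of face lattices of polytopes into complementary pairs, and adjacency of faces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bachem and Grötschel proved that two different intersecting faces of equal dimension of a polyhedron are adjacent if and only if no two other faces strictly between their meet and join have the same meet and join. We show that, for any two noncomparable faces which intersect or whose join is a polytope, *all* faces between the meet and the join can be partitioned into pairs with this meet and this join. More generally, a finite lattice with at least two elements can be partitioned into complementary pairs if each of its intervals with more than one element has even cardinality. For these lattices a theorem of Dowling gives only a permutation sending every element to a complement. For an arbitrary polyhedron, the number of nonempty faces which must remain unpaired is at most the number of nonempty faces of the recession cone, and this bound is sharp. As an application we determine all join-meet unique pairs of noncomparable faces of arbitrary polyhedra.

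*Key words:* Polyhedra, Face Lattice, Adjacency, Complements, Eulerian Lattice, Perfect Matching.

## 1. Introduction

Adjacency of faces is closely related to the number of ways in which a given meet and join can be produced. Bachem and Grötschel [1] call two faces $F_1,F_2$ of a polyhedron *join-meet unique* if there are no faces
$$G,G'\notin\{F_1,\ F_2,\ F_1\wedge F_2,\ F_1\vee F_2\}$$
with $G\wedge G'=F_1\wedge F_2$ and $G\vee G'=F_1\vee F_2$. We call such a pair $\{G,G'\}$ a *witness*. Their lattice characterization [1, Theorem 2.10] states that two different faces of equal dimension with nonempty meet are adjacent if and only if they have no witness. They also show that the meet may be empty in a polytope, that this fails for unbounded polyhedra, and that noncomparable faces of different dimension always have a witness.

These results produce one witness. Suppose that $F_1,F_2$ are noncomparable, and that they intersect or their join is bounded modulo the lineality space. We prove that the whole interval $[F_1\wedge F_2,F_1\vee F_2]$ splits into pairs with the meet and the join of $F_1,F_2$ (Theorem 2.6). If the interval has $N$ elements, this gives at least $N/2-3$ witnesses no two of which share a member, while $N/2-2$ is a trivial upper bound. In particular, the nonempty proper faces of every polytope can be paired so that partners are disjoint and lie in no common facet.

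The closest earlier result we know is due to Dowling [7]. If the Möbius function of a finite lattice satisfies $\mu(0,x)\mu(x,1)\ne0$ for all $x$, then some permutation sends every element to a complement. This applies to the intervals above. The permutation may have odd cycles, however, so by itself it guarantees only about $N/3$ pairs without common members. We show that it can be chosen to be an involution. Our class of lattices is smaller than Dowling's, but it contains all Eulerian lattices. Some restriction is necessary, since the five-element lattice with three atoms satisfies his hypothesis.

Several other results are related. Berge [2] paired the members of a finite hereditary set system, except possibly the empty set, into disjoint sets; there is no condition on joins. Burton [4] showed that a simple polytope of dimension at least two with one pair of complementary vertices has a second such pair. Jahn and Winter [11] found polytopes in which no matching of vertices to nonincident facets covers all vertices or all facets. Defant et al. [6] proved that echelonmotion is an involution on every Eulerian poset, but that map need not send elements to complements.

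Section 2 contains the pairing theorem. In Section 3 we treat disjoint faces with unbounded join, and we show that just one configuration of nonadjacent noncomparable faces is join-meet unique. Section 4 gives algorithmic consequences. The standard facts used in the proofs are stated in the appendix.

The faces of a nonempty polyhedron $P$, including $\emptyset$ and $P$, form a finite graded lattice. The meet $F\wedge G$ is $F\cap G$, and the join $F\vee G$ is the smallest face containing $F\cup G$. (In [1] the empty face is omitted when all nonempty faces have a common point. This makes no difference here.) We write $\operatorname{rec}(P)$ for the recession cone and $\operatorname{lineal}(P)$ for the lineality space. Following [1], faces $F_1,F_2$ with $\dim F_1\le\dim F_2$ are *adjacent* if $F_1$ covers $F_1\wedge F_2$ and $F_1\vee F_2$ covers $F_2$.

Two elements $x,y$ of a lattice with least element $0$ and greatest element $1$ are *complementary* if $x\wedge y=0$ and $x\vee y=1$. Complements in an interval refer to the ends of that interval. A family of pairs is *independent* if no two pairs have a common member.

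For two noncomparable faces $F_1,F_2$ we always put
$$M=F_1\wedge F_2,\qquad J=F_1\vee F_2,\qquad N=|[M,J]|. \tag{1.1}$$
We denote by $r$ the length of $[M,J]$, and by $\omega(F_1,F_2)$ the largest number of independent witnesses. Thus join-meet uniqueness means $\omega(F_1,F_2)=0$. We have $r\ge2$, and since the lattice is graded,
$$r=2\iff F_1,F_2\text{ are adjacent and of equal dimension.} \tag{1.2}$$

## 2. Pairing the faces between meet and join

Only one property of face lattices of polytopes is needed for the existence of the partition.

**Definition 2.1.** Let $L$ be a finite lattice with at least two elements. We call $L$ *even* if every interval $[x,y]$ with $x<y$ has an even number of elements. A *pairing* of $L$ is a partition of $L$ into pairs of complementary elements.

Every Eulerian lattice with at least two elements is even, because its nontrivial intervals have equally many elements of odd and of even rank. In particular, the face lattice of a nonempty polytope is even (Proposition A.3).

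Let $\Gamma(L)$ be the graph on $L$ whose edges are the complementary pairs. It has no loops, and the pairings of $L$ are its perfect matchings. Every pairing contains $\{0,1\}$.

**Example 2.2.** List the $2k$ vertices and edges of a convex $k$-gon in cyclic order. Two of them are complementary exactly when their cyclic distance is at least three. So opposite members of the list, together with $\{\emptyset,P\}$, form a pairing. In general one cannot require that the dimensions of partners add up to $\dim P-1$, since the 3-cube has eight vertices and six facets.

Let $Z$ be the zeta matrix of $L$ over the field $\mathbb F_2$, so that $Z_{xy}=1$ if $x\le y$ and $Z_{xy}=0$ otherwise. Put
$$T=ZZ^{\mathsf T}Z. \tag{2.1}$$
Such products are standard in the theory of Möbius functions and underlie the matrix proof of Dowling's theorem. Part (b) of the next lemma is known: it is the reduction modulo 2 of [9, Lemma 12.1], a relative of Crapo's complementation theorem [5]. Our argument rests on combining it with part (a).

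**Lemma 2.3.** *Let $L$ be an even lattice.*

(a) *$T^2=I$.*

(b) *If $T_{xy}\ne0$, then $x$ and $y$ are complementary.*

(c) *If $x$ is a maximal complement of $y$, or $y$ is a minimal complement of $x$, then $T_{xy}=1$.*

**Proof.** The entry $(Z^2)_{xy}$ counts, modulo 2, the elements $z$ with $x\le z\le y$. As $L$ is even, $Z^2=I$. Hence $(Z^{\mathsf T})^2=I$ and
$$T^2=ZZ^{\mathsf T}(ZZ)Z^{\mathsf T}Z=Z(Z^{\mathsf T})^2Z=I.$$

The entry $(Z^{\mathsf T}Z)_{xy}$ is the parity of $|[0,x\wedge y]|$, so it equals 1 exactly when $x\wedge y=0$. Likewise $(ZZ^{\mathsf T})_{xy}=1$ exactly when $x\vee y=1$. The two ways of bracketing (2.1) now give
$$T_{xy}\equiv|\{z\ge x: z\wedge y=0\}|\equiv|\{w\le y: x\vee w=1\}|\pmod 2. \tag{2.2}$$
If $T_{xy}\neq0$, both sets are nonempty. The first then gives $x\wedge y=0$, and the second gives $x\vee y=1$. This proves (b).

If $x,y$ are complementary, the first set consists of the complements of $y$ above $x$, and the second consists of the complements of $x$ below $y$. Under either assumption of (c), one of the sets has exactly one element. ∎

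A nonsingular matrix has a permutation in its support. For the use of this fact in connection with matchings and unitary matrices see [13]. Nonsingularity does not give a perfect matching, as the permutation matrix of a 3-cycle shows. The equation $T^2=I$ does, by a trace argument.

**Lemma 2.4.** *Let $\Gamma$ be a finite graph without loops on the vertex set $V$. Let $T$ be a $V\times V$ matrix over $\mathbb F_2$, not necessarily symmetric, such that $T^2=I$ and such that $T_{uv}\ne0$ only if $\{u,v\}$ is an edge of $\Gamma$.*

(a) *$\Gamma$ has a perfect matching.*

(b) *If $T_{xy}\neq0$, then some perfect matching of $\Gamma$ contains $\{x,y\}$.*

**Proof.** (a) Let $S\subseteq V$. Let $K_1,\dots,K_t$ be the vertex sets of the components of $\Gamma-S$, and let $o(S)$ be the number of those of odd cardinality. With respect to the partition $(V\setminus S,\,S)$ write
$$T=\begin{pmatrix}A&B\\ C&D\end{pmatrix}.$$
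No edge joins two different components. Hence $A$ is block diagonal, with blocks $A_i$ indexed by $K_i$. From $T^2=I$ we obtain
$$BC=I+A^2,\qquad AB=BD. \tag{2.3}$$
Let $U_i\subseteq\mathbb F_2^{K_i}$ be the column space of $I+A_i^2$. The column space of $BC$ is $U_1\oplus\dots\oplus U_t$, and therefore
$$\sum_{i=1}^t\dim U_i=\operatorname{rank}(BC)\le\operatorname{rank}(B)\le|S|. \tag{2.4}$$

The space $U_i$ is invariant under $A_i$, because $A_i$ commutes with $I+A_i^2$. The induced map $\bar A_i$ on $\mathbb F_2^{K_i}/U_i$ satisfies $(I+\bar A_i)^2=I+\bar A_i^2=0$. Thus $\bar A_i$ is the identity plus a nilpotent map, and its trace is $|K_i|-\dim U_i$ modulo 2. On the other hand $A_i$ has zero diagonal, so its trace is zero. It follows that
$$\operatorname{tr}(A_i|_{U_i})\equiv |K_i|-\dim U_i\pmod2. \tag{2.5}$$
If $|K_i|$ is odd, (2.5) excludes $U_i=0$. Hence (2.4) gives $o(S)\le|S|$. Since $S$ was arbitrary, Tutte's theorem (Theorem A.4) yields a perfect matching.

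(b) We first show that $o(S)=|S|$ implies $D=0$. In this case equality holds throughout (2.4), with $\dim U_i=1$ for the odd components and $U_i=0$ for the even ones. So $B$ has full column rank, and its column space equals that of $BC$, namely $U_1\oplus\dots\oplus U_t$.

For an odd component, (2.5) says that $A_i$ has trace zero on the line $U_i$, so it vanishes on that line. Consequently $AB=0$. By (2.3) we get $BD=0$, and full column rank gives $D=0$.

Now let $T_{xy}\ne0$, and suppose that $\Gamma-\{x,y\}$ has no perfect matching. By Tutte's theorem there is a set $S'\subseteq V\setminus\{x,y\}$ such that $S=S'\cup\{x,y\}$ satisfies $o(S)>|S'|$. By (a), $|V|$ is even, so $o(S)\equiv|S'|\pmod 2$. Hence $o(S)\ge|S'|+2=|S|$, and equality holds by the proof of (a). Then $D=0$. But $T_{xy}$ is an entry of $D$, a contradiction. ∎

**Theorem 2.5.** *Let $L$ be an even lattice.*

(a) *$L$ has a pairing.*

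(b) *If $x$ is a minimal or a maximal complement of $y$, then some pairing contains $\{x,y\}$.*

(c) *The pairing is unique if and only if $L$ is Boolean.*

**Proof.** By Lemma 2.3 we may apply Lemma 2.4 to $\Gamma(L)$ and the matrix (2.1). This gives (a). It also gives (b), since there $T_{yx}=1$ or $T_{xy}=1$.

A Boolean lattice has unique complements, and hence a unique pairing. Conversely, suppose that the pairing is unique, and let $y'$ be the partner of $y$. By (b), every minimal and every maximal complement of $y$ equals $y'$. Each complement of $y$ lies between a minimal and a maximal one, so $y'$ is the only complement of $y$. A finite lattice in which every element has exactly one complement is Boolean [3]. ∎

Nontrivial intervals of even lattices are even. So the obvious parity condition is the only obstruction in the following sense: all intervals $[x,y]$, $x<y$, of a finite lattice have pairings if and only if they all have even cardinality.

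We come to the main result, in the notation (1.1).

**Theorem 2.6.** *Let $F_1,F_2$ be noncomparable faces of a polyhedron. Assume that*
$$M\neq\emptyset\quad\text{or}\quad\operatorname{rec}(J)\text{ is a linear space.} \tag{2.6}$$

(a) *The faces strictly between $M$ and $J$ can be partitioned into pairs $\{G,G'\}$ with $G\wedge G'=M$ and $G\vee G'=J$. The partition is unique if and only if $[M,J]$ is Boolean.*

(b) *$N/2-3\le\omega(F_1,F_2)\le N/2-2$.*

(c) *Suppose that one of $F_1,F_2$ is a minimal or a maximal complement of the other in $[M,J]$. Then the partition can be chosen to contain $\{F_1,F_2\}$, and $\omega(F_1,F_2)=N/2-2$. This applies whenever one of the two faces covers $M$ or is covered by $J$, in particular to adjacent faces.*

**Proof.** By Proposition A.1 we may assume that $J$ is pointed. If $\operatorname{rec}(J)$ is a linear space, then $J$ is now a polytope. If $M\ne\emptyset$, then $[M,J]$ is isomorphic to an interval in the face lattice of a polytope, by Proposition A.2. In both cases Proposition A.3 shows that $[M,J]$ is isomorphic to the face lattice of a polytope of dimension $r-1$, and is even. So (a) follows from Theorem 2.5.

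Witnesses consist of faces in $[M,J]\setminus\{F_1,F_2,M,J\}$, which gives the upper bound in (b). From the $N/2$ pairs of a pairing delete $\{M,J\}$ and the at most two pairs containing $F_1$ or $F_2$. The remaining pairs are independent witnesses, which gives the lower bound.

In (c), Theorem 2.5(b) provides a pairing containing $\{F_1,F_2\}$, so only two pairs are deleted in all. Finally, neither $M$ nor $J$ is a complement of $F_1$ or $F_2$. Hence a complement which covers $M$ is minimal, and one which is covered by $J$ is maximal. ∎

**Corollary 2.7.** *If $F_1,F_2$ are noncomparable and satisfy (2.6), then*
$$\omega(F_1,F_2)\ge 2^{r-1}-2,$$
*with equality when $[M,J]$ is Boolean. In particular, they are join-meet unique if and only if they are adjacent and of equal dimension.*

**Proof.** If $[M,J]$ is Boolean, then $N=2^r$ and Theorem 2.6(c) applies. Otherwise $N\geq2^r+2$, by Proposition A.3 and because $N$ is even, and we use Theorem 2.6(b). Thus $\omega(F_1,F_2)\ge2$ for $r\ge3$. For $r=2$ the interval is the face lattice of a segment, and there is no witness. Now apply (1.2). ∎

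The last assertion contains Theorem 2.10 and Corollaries 2.11 and 2.13 of [1].

The bounds in Theorem 2.6(b) differ by one. We do not know whether the upper bound is always attained, that is, whether every complementary pair of faces of a polytope belongs to a pairing.

## 3. Characterization of join-meet uniqueness for arbitrary polyhedra

It remains to consider disjoint faces whose join is unbounded modulo the lineality space. The lattice is then not even, and a face may have no complement [1, Example 2.7]. The recession cone controls how many faces have to be left out.

**Theorem 3.1.** *Let $Q$ be a nonempty polyhedron, and let $\varphi(Q)$ be the number of nonempty faces of $\operatorname{rec}(Q)$. All but at most $\varphi(Q)$ of the nonempty faces of $Q$ can be partitioned into pairs $\{G,G'\}$ with $G\cap G'=\emptyset$ and $G\vee G'=Q$. This bound is best possible for every product $Q=\Delta\times K$ of a nonempty polytope $\Delta$ and a polyhedral cone $K$.*

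**Proof.** We may assume that $Q$ is pointed. Let $\widehat Q$ be its homogenization (Proposition A.2). By Theorem 2.5, the lattice of nonempty faces of $\widehat Q$ has a pairing. Delete every pair which contains a face of $\operatorname{rec}(Q)\times\{0\}$. At most $\varphi(Q)$ pairs are deleted, and each contains at most one face of the form $\widehat G$.

Let $\{\widehat G,\widehat{G'}\}$ be a remaining pair. Then $\widehat G\cap\widehat{G'}=\{0\}$, so $G\cap G'=\emptyset$. If a face $H$ of $Q$ contains $G$ and $G'$, then $\widehat H=\widehat Q$, so $H=Q$.

For the last assertion, note that the nonempty faces of $\Delta\times K$ are the products of nonempty faces of the factors, and that every nonempty face of $K$ contains the origin. Hence each of the $\varphi(Q)$ nonempty faces $\Delta\times K'$ meets every nonempty face of $Q$, and cannot be paired. ∎

Theorem 3.1 says little when the recession cone has almost as many faces as $Q$, so we add a bound in terms of the dimension. The proof tells relative complements apart by their meet and join with a fixed face, a device used by Sanyal and Winter [12, Section 5].

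**Proposition 3.2.** *A pointed polyhedron $Q$ of dimension $d$ with at least two vertices has $2^{d-1}$ independent complementary pairs of nonempty faces. The polyhedron $[0,1]\times\mathbb R_+^{d-1}$ has no more.*

**Proof.** By Proposition A.1, $Q$ has a bounded edge $E$. Let $v,w$ be its vertices. If $d=1$, take the pair $\{v,w\}$.

Let $d\geq2$. By Propositions A.2 and A.3, every nontrivial interval whose least face is nonempty is even. Thus $[E,Q]$ has a pairing, and we write $X'$ for the partner of $X$. For each $X\in[E,Q]$ and $u\in\{v,w\}$, Theorem 2.5 also provides a complement $X_u$ of $E$ in $[u,X]$:
$$X_u\wedge E=u,\qquad X_u\vee E=X.$$
These equations recover $u$ and $X$ from $X_u$. Hence the pairs
$$\{X_v,\,(X')_w\},\qquad X\in[E,Q],$$
are distinct and independent. Their number is $|[E,Q]|\ge2^{d-1}$, by Proposition A.3.

The intersection of $X_v$ and $(X')_w$ lies in $X\cap X'=E$. The first face meets $E$ only in $v$, and the second only in $w$. So the intersection is empty. Their join contains $v$ and $w$, hence $E$, hence both $X$ and $X'$. So the join is $Q$.

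The polyhedron $[0,1]\times\mathbb R_+^{d-1}$ has $3\cdot2^{d-1}$ nonempty faces. By Theorem 3.1, at least $2^{d-1}$ of them remain unpaired. ∎

**Corollary 3.3.** *Let $F_1,F_2$ be disjoint nonempty faces of a polyhedron $P$, and put $d=\dim J-\dim\operatorname{lineal}(P)$. Then*
$$\omega(F_1,F_2)\ge\max\Bigl\{\frac{N-1-\varphi(J)}2,\ 2^{d-1}\Bigr\}-2.$$

**Proof.** We may assume that $P$ is pointed. Each $F_i$ contains a vertex, so $J$ has at least two vertices. Apply Theorem 3.1 and Proposition 3.2 to $J$, which has $N-1$ nonempty faces, and discard the pairs containing $F_1$ or $F_2$. ∎

We can now drop both the assumption on the dimensions and the assumption on the meet from [1, Theorem 2.10].

**Theorem 3.4.** *Two noncomparable faces $F_1,F_2$ of a polyhedron $P$ are join-meet unique if and only if one of the following holds.*

(a) *They are adjacent and of equal dimension.*

(b) *Modulo $\operatorname{lineal}(P)$, their join is an unbounded two-dimensional polyhedron with exactly three edges, and $F_1,F_2$ are its two unbounded edges.*

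*In case (a) we have $N=4$, and in case (b) we have $N=7$.*

**Proof.** If (2.6) holds, then (b) is impossible and Corollary 2.7 applies. So we may assume that $P$ is pointed, $M=\emptyset$, and $J$ is unbounded. As $J$ has at least two vertices, $d=\dim J\ge2$. Then $r=d+1\ge3$, and (a) fails by (1.2). If $d\ge3$, Corollary 3.3 gives a witness.

Let $d=2$, and let $J$ have $k\ge2$ vertices. List its edges and vertices along the boundary as $G_0,G_1,\dots,G_{2k}$, where $G_0$ and $G_{2k}$ are the unbounded edges. Two faces $G_i,G_j$ are complementary in $[\emptyset,J]$ exactly when $|i-j|\ge3$.

If $k\ge3$, one of the three independent pairs $\{G_0,G_4\}$, $\{G_1,G_5\}$, $\{G_2,G_6\}$ avoids $F_1$ and $F_2$, and is a witness.

If $k=2$, the complementary pairs of nonempty faces are $\{G_0,G_3\}$, $\{G_1,G_4\}$ and $\{G_0,G_4\}$. The first two are witnesses for each other. The third shares a member with each of the others, so it has no witness. This is case (b). ∎

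That an exception exists was already observed in [1], after Proposition 2.9. Theorem 3.4 shows that there is only one kind.

## 4. Algorithms to find witnesses

Let $P=\{x\mid Ax\le b\}$ be given by $m$ rational inequalities. Let two noncomparable faces $F_1,F_2$ be given by rational valid inequalities.

We represent a nonempty face $G$ by its equality set $\operatorname{eq}(G)$, the set of rows which are tight on $G$. Inclusion of nonempty faces is reverse inclusion of their equality sets. If some rows are set to equality, one can decide in polynomial time whether the resulting face is empty, and compute its equality set [1, Theorem 3.6]. The same holds for a face given by a valid inequality [1, (4.4.1)].

**Proposition 4.1.** (a) *A largest independent family of witnesses can be computed in time polynomial in $N$ and the input length. Under (2.6), the same holds for a pairing of $[M,J]$.*

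(b) *Join-meet uniqueness of $F_1,F_2$ can be decided in time polynomial in the input length.*

**Proof.** The face $J$ has the equality set $\operatorname{eq}(F_1)\cap\operatorname{eq}(F_2)$. The face $M$ is obtained by setting the rows in $\operatorname{eq}(F_1)\cup\operatorname{eq}(F_2)$ to equality.

Start with the list $M,J$. For each nonempty listed face $G$ and each row $i\notin\operatorname{eq}(G)$, form $\{x\in G\mid A_{i.}x=b_i\}$. Add this face to the list if it contains $M$ and is new. Every nonempty $X\in[M,J]$ is reached from $J$ by imposing the rows of $\operatorname{eq}(X)$ one at a time. So the interval is listed after at most $Nm$ further equality set computations.

The inclusion order determines the graph $\Gamma([M,J])$. Edmonds' algorithm [8] finds a maximum matching in this graph, which under (2.6) is a pairing by Theorem 2.6. A maximum matching in the graph with $F_1,F_2,M,J$ deleted is a largest independent family of witnesses. This proves (a).

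For (b), stop the enumeration as soon as eight faces have been found. In that case a witness exists, by Theorem 3.4. Otherwise the whole interval is known and has at most seven elements, and we inspect all pairs. ∎

## Appendix A

Propositions A.1–A.3 are standard facts of polyhedral theory; see [10, 15].

**Proposition A.1.** *Let $Q$ be a nonempty polyhedron with lineality space $U$. Every nonempty face of $Q$ has lineality space $U$. Intersection with $U^\perp$ maps the face lattice of $Q$ isomorphically onto that of the pointed polyhedron $Q\cap U^\perp$, and it lowers the dimension of each nonempty face by $\dim U$. The recession cones of the two polyhedra also have isomorphic face lattices. The vertices and bounded edges of a pointed polyhedron form a connected graph.*

For a nonempty polyhedron $G\subseteq\mathbb R^n$, let $\widehat G\subseteq\mathbb R^{n+1}$ be the closure of the cone generated by $G\times\{1\}$.

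**Proposition A.2.** *If $Q$ is a pointed polyhedron, then $\widehat Q$ is a pointed polyhedral cone, and its lattice of nonempty faces is isomorphic to the face lattice of a polytope of dimension $\dim Q$. The faces of $\widehat Q$ in the hyperplane $x_{n+1}=0$ are the faces of $\operatorname{rec}(Q)\times\{0\}$. The map $G\mapsto\widehat G$ is an order isomorphism from the nonempty faces of $Q$ onto the remaining faces of $\widehat Q$.*

**Proposition A.3.** *An interval of length $r\ge1$ in the face lattice of a polytope is isomorphic to the face lattice of a polytope of dimension $r-1$. By the Euler–Poincaré formula, it has equally many elements of odd and of even rank. It has at least $2^r$ elements, with equality exactly when it is Boolean.*

**Theorem A.4** (Tutte [14]). *A finite graph $\Gamma$ has a perfect matching if and only if, for every set $S$ of vertices, $\Gamma-S$ has at most $|S|$ components of odd cardinality.*

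## References

[1] A. Bachem and M. Grötschel, "Characterizations of adjacency of faces of polyhedra", *Mathematical Programming Study* 14 (1981) 1–22.

[2] C. Berge, "A theorem related to the Chvátal conjecture", in: *Proceedings of the Fifth British Combinatorial Conference*, Congressus Numerantium 15 (1976) 35–40.

[3] G. Birkhoff and M. Ward, "A characterization of Boolean algebras", *Annals of Mathematics* 40 (1939) 609–610.

[4] B.A. Burton, "Complementary vertices and adjacency testing in polytopes", arXiv:1202.4045 (2012).

[5] H.H. Crapo, "The Möbius function of a lattice", *Journal of Combinatorial Theory* 1 (1966) 126–131.

[6] C. Defant, Y. Jiang, R. Marczinzik, A. Segovia, D.E. Speyer, H. Thomas and N. Williams, "Rowmotion and echelonmotion", arXiv:2507.18230 (2025).

[7] T.A. Dowling, "Complementing permutations in finite lattices", *Journal of Combinatorial Theory B* 23 (1977) 223–226.

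[8] J. Edmonds, "Paths, trees, and flowers", *Canadian Journal of Mathematics* 17 (1965) 449–467.

[9] C.D. Godsil, "An introduction to the Moebius function", arXiv:1803.06664 (2018).

[10] B. Grünbaum, *Convex polytopes*, 2nd ed. (Springer, New York, 2003).

[11] T. Jahn and M. Winter, "Vertex-facet assignments for polytopes", arXiv:1812.08640 (2018).

[12] R. Sanyal and M. Winter, "Kalai's $3^d$ conjecture for unconditional and locally anti-blocking polytopes", arXiv:2308.02909 (2023).

[13] S. Severini, "Graphs of unitary matrices", arXiv:math/0303084 (2003).

[14] W.T. Tutte, "The factorization of linear graphs", *Journal of the London Mathematical Society* 22 (1947) 107–111.

[15] G.M. Ziegler, *Lectures on polytopes* (Springer, New York, 1995).
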